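# Social Learning without Common Knowledge: A Robustness Criterion and a Fragility Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** To learn from the actions of others, an agent needs a model of how they learned, of how they think others learned, and so on. We ask when it is enough for this hierarchy to be correct to a large finite order $m$. We study sequential social learning with finitely many states and actions, independently drawn types, and enough information in actions for rational agents to learn exponentially fast. If the correct herd admits a *self-sustaining misreading*, then for every $m$ there is a society of order $m$ in which, almost surely, a share of agents that is independent of $m$ becomes certain of a false state. If a finite elimination procedure instead leaves only the true state, and enough agents move at each date, then every society of order $m$ learns with probability $1-O(e^{-cm})$. Generically, either a misreading exists or only the true state survives. A more demanding procedure guarantees robustness for every cohort size. With high probability, order $m$ always sustains learning for exponentially many periods, and a misreading can end it within exponentially many. Standard binary choice is robust. In a sell–hold–buy problem with identical preferences, we find the exact share of social learners above which learning is fragile.

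**Keywords:** Social learning, model misspecification, higher-order beliefs, level-k

## 1 Introduction

An investor sees most of her peers hold an asset, while a few buy and a few sell. What she concludes depends on how she thinks they reasoned. If she suspects a faction of convinced pessimists, she discounts the sales and grows optimistic. She need not think the pessimists irrational. They may suspect a faction of convinced optimists, who in turn suspect pessimists. Everyone in this chain can be Bayesian and have the correct model of signals and preferences, except for a person at the far end who need not exist. Can an error so remote stop a society from learning?

The classical theory sets this question aside by assuming that the model and rationality are common knowledge (Banerjee 1992; Bikhchandani, Hirshleifer, and Welch 1992; Smith and Sørensen 2000). Bohren and Hauser (2018, 2021) allow agents to hold different models, including models of one another. They prove that learning is robust when each agent's subjective distributions of signals and types are close to the true ones. A type, however, encodes an entire hierarchy of models, so this condition asks agents to be nearly right at all orders at once. It does not cover a population of level-$k$ reasoners, however large $k$ is.

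We study agents whose models are exactly correct to order $m$ and unrestricted beyond it. Such agents behave rationally for the first $m$ periods. The question is what they learn in the long run.

Our main result (Theorem 1) answers it with a test on the primitives. Fix the action frequencies generated by a society that has learned the truth. Ask which states could fit these frequencies best for an observer who thinks that other social learners are convinced of states in a set $S$. A *misreading* is a set, other than the true state alone, each of whose elements is the unique best fit under some such view.

- If a misreading exists, no finite order suffices. For every $m$ there is a society of order $m$ in which a fixed share of agents almost surely becomes certain of a false state.
- If repeatedly deleting states that cannot be a best fit leaves only the truth, and cohorts are large enough, then learning fails with probability at most $Ce^{-cm}$. The bound holds over the infinite horizon and is uniform over all countable type spaces.

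Generically, either a misreading exists or only the truth survives, so the test characterizes robustness for large cohorts. The fragility result holds for every cohort size, as does a version of the robustness result with a more demanding test. The two tests agree in some natural classes of environments. Outside them, a gap remains for small cohorts.

Theorem 2 shows how long finite understanding lasts. An order proportional to $\log T$ is always enough to sustain learning until date $T$ with high probability, and it is needed whenever a misreading exists. Theorem 3 gives a condition under which all social learners can converge to the same false belief with probability arbitrarily close to one.

The standard model with two states and two actions passes the test, but one more option can change this. In a version of the investor's problem, the state in which holding is optimal is fragile whenever more than one seventh of agents learn from others. This happens although all agents have the same preferences and the same signal distribution.

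**Related Literature.** We build on the types framework of Bohren (2016) and Bohren and Hauser (2018, 2021). They analyze a given finite type space with two states. We ask what holds across all type spaces of a given order, with any finite number of states.

Frick, Iijima, and Ishii (2020, 2023) show that small errors about primitives can defeat learning when states are rich or learning is slow. Murooka and Yamamoto (2023) show that a small bias can destabilize correct learning in a game when players are unaware that their views differ. Theirs is the closest earlier study of higher-order misspecification. Here, states are finite, rational learning is fast, and there is no error at any of the first $m$ orders. Eyster and Rabin (2010) and Gagnon-Bartsch and Rabin (2016) study naive inference, and the latter discover that naive generations can unlearn the truth. Proposition 3 shows that this mechanism can persist at every depth of reasoning.

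Our fragility argument is a contagion argument in the tradition of Rubinstein (1989) and Weinstein and Yildiz (2007). In contrast to their games, behavior at each fixed date is pinned down here by finitely many orders, and the issue is uniformity over time. Comparing states by expected log likelihood goes back to Berk (1966), and to Esponda and Pouzo (2016) and Esponda, Pouzo, and Yamamoto (2021) for endogenous data. Iterated elimination by fit appears in Frick, Iijima, and Ishii (2023) and Esponda and Pouzo (2025). Those procedures take the subjective model as given. Ours holds the data fixed at the correct herd and ranges over models of other people.

Section 2 presents the framework and Section 3 describes beliefs. Section 4 contains the main results, Section 5 applies them, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 The Framework

### 2.1 The Model

**States, Actions and Timing.** A state is drawn from a finite set $\Omega$, with $|\Omega|\ge2$, according to a full-support prior $\mu_0$. We write $\omega^*$ for the realized state and condition all probabilities on it. At each date $t=1,2,\dots$, a cohort of $N\ge1$ new agents observes the history $h_t$ of earlier actions. Its members then choose simultaneously from a finite set $\mathcal A$. The usual sequential model has $N=1$. Agents' types are private, independent across agents and independent of the state. Private signals are conditionally independent.

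**Autarkic and Sociable Agents.** With probability $\alpha\in(0,1)$ an agent is *autarkic*: she acts on her private signal and ignores the history. Let $A_\omega(a)$ be the probability in state $\omega$ that an agent is autarkic and chooses $a$, so that $\sum_aA_\omega(a)=\alpha$.

The remaining agents are *sociable*. Each has a *role* $i$ in a finite set, drawn with probability $\beta_i>0$, where $\sum_i\beta_i=\beta\equiv1-\alpha$. A role specifies a payoff function with a unique optimal action $a_i(\omega)$ in each state. It also specifies a private signal, possibly uninformative, whose distributions are mutually absolutely continuous across states.

A sociable agent forms a belief $\mu\in\Delta(\Omega)$ from the history, updates it with her signal, and maximizes expected payoff using a fixed tie-breaking rule. Let $\sigma_i(a\mid\omega,\mu)$ be the probability that she chooses $a$ in state $\omega$. By dominated convergence, for all $\omega$ and $\omega'$,
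$$\sigma_i(a_i(\omega')\mid\omega,\mu)\to1\quad\text{as }\mu(\omega')\to1.\tag{1}$$
If beliefs in role $i$ have distribution $\rho_i$, the distribution of an agent's action in state $\omega$ is
$$q_\omega(a;\rho)=A_\omega(a)+\sum_i\beta_i\int\sigma_i(a\mid\omega,\mu)\,\rho_i(d\mu).\tag{2}$$

We call these primitives, other than $N$, the *environment*. We maintain one assumption on it, in which $\|\cdot\|$ is the $\ell^1$ norm.

**Assumption 1 (Informative Actions).** *For all $\omega$ and $a$, $A_\omega(a)>0$. For all $\omega\ne\omega'$, $\inf_\rho\|q_\omega(\cdot;\rho)-q_{\omega'}(\cdot;\rho)\|>0$.*

The second part rules out confounded learning. It holds, for example, if actions and states are real numbers, the mean autarkic action is strictly increasing in the state, and the mean sociable action is weakly increasing in the state at every belief. Applied to degenerate beliefs, it implies that the vectors $A_\omega$ are distinct.

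**Types.** Let $\Theta$ be a countable set of sociable types. Each type $\theta$ has a role and a rule that assigns a belief $\mu_t^\theta$ to each history $h_t$. A *conjecture* is a measure on $\Theta$ that gives mass $\beta_i$ to the types with role $i$. A *society* consists of $\Theta$ and one such measure $\pi$, the true distribution. Types in the support of $\pi$ are *actual*.

A type is *Bayesian with conjectures* $\hat\pi_1,\hat\pi_2,\dots$ if she updates $\mu_0$ by Bayes' rule, using the true environment and supposing that date-$t$ sociable agents are drawn independently from $\hat\pi_t$. Conjectures can depend on the date but not on the history.

**Definition 1 (Order).** *Every type is correct to order $0$. A type is correct to order $m+1$ if she is Bayesian with conjectures supported on types that are correct to order $m$. A society has order $m$ if all its actual types are correct to order $m$.*

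By induction, correctness to order $m+1$ implies correctness to order $m$.

### 2.2 Examples

**Rational Learning.** Call a type *correctly specified* if she is Bayesian with conjecture $\pi$ at every date. In the *rational society*, all types are correctly specified. They share a belief $\mu_t^*$ and are correct to every order.

**Level-k and Cognitive Hierarchy.** Start from any belief rules. Let each new level be Bayesian with a conjecture on the level below. Each step raises the order by one. If a conjecture mixes over several levels, the order is at least one more than the lowest order in its support.

**Remote Biases.** A type of order $0$ may neglect correlation, misperceive others' signals or preferences, or be dogmatic. Order $m$ says that such an error appears only after at least $m$ steps of "she thinks that."

### 2.3 Discussion of Model

A society of order $m$ has $m$ orders of mutual certainty of the environment and of Bayesian inference. As is usual with misspecified models, agents learn about the state but do not revise their conjectures. Our positive results allow infinitely many types and conjectures that vary with the date. Our negative results use finitely many types.

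## 3 Actions and Beliefs

**Log Likelihoods.** Together with the history, a conjecture determines a distribution of beliefs in each role, and hence an array $q_t^\theta=(q^\theta_{t,\omega})_\omega$ through (2). Let $a_{s,n}$ be the action of agent $n$ at date $s$. A Bayesian type has belief
$$\mu^\theta_{t+1}(\omega)\propto\mu_0(\omega)e^{NZ_t^\theta(\omega)},\qquad Z_t^\theta(\omega)\equiv\frac1N\sum_{s\le t}\sum_{n\le N}\log q^\theta_{s,\omega}(a_{s,n}).\tag{3}$$
Beliefs at date $t+1$ depend only on beliefs at earlier dates. Types that refer to one another are therefore well defined.

**Herds and Fit.** Let $\mathbf 1_a$ be the unit mass on action $a$. If all sociable agents are certain of $\omega$, their actions have distribution $x(\omega)\equiv\sum_i\beta_i\mathbf 1_{a_i(\omega)}$. If each is certain of some state in a nonempty set $S$, the distribution lies in
$$X(S)\equiv\sum_i\beta_i\operatorname{co}\{\mathbf 1_{a_i(\omega)}:\omega\in S\}.$$

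Suppose sociable agents in fact play $y\in X(\Omega)$, so that actions have distribution $p^y\equiv A_{\omega^*}+y$. For an observer who thinks that they play $x$, the *fit* of state $\omega$ is
$$f^y_\omega(x)\equiv\sum_ap^y(a)\log\big(A_\omega(a)+x(a)\big).$$
The time averages of fit that she can obtain from $X(S)$ form the compact set
$$V^y(S)\equiv\operatorname{co}\{f^y(x):x\in X(S)\}\subset\mathbb R^\Omega.$$
By Gibbs' inequality, $\omega^*$ is the unique largest coordinate of $f^y(y)$.

The *correct herd* is $x^*\equiv x(\omega^*)$. When $y=x^*$ we drop the superscript and write $p$, $f$ and $V$. For a general array $q$ we write $f_\omega(q)\equiv\sum_ap(a)\log q_\omega(a)$.

## 4 Asymptotic Learning

### 4.1 Robust and Fragile States

Learning is *correct* if $\mu_t^\theta(\omega^*)\to1$ for every actual type.

**Definition 2.** *State $\omega^*$ is* robust *if there are $C,c>0$ such that, for every $m$ and every society of order $m$, learning is correct with probability at least $1-Ce^{-cm}$.*

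*It is* fragile *if there is $z>0$ with the following property. For every $m$ there is a society of order $m$, with finitely many types, in which actual types of mass at least $z$ almost surely become certain of a false state and converge to a suboptimal action.*

### 4.2 Characterization

**Definition 3 (Misreading).** *A nonempty set $S\subseteq\Omega$ is* self-sustaining at $y$ *if each $\omega\in S$ is the unique largest coordinate of some $v\in V^y(S)$. A* misreading *is a set $S\ne\{\omega^*\}$ that is self-sustaining at $x^*$.*

**Elimination.** Let $S_0=\Omega$ and
$$S_{j+1}=\{\omega:\ v_\omega=\max\nolimits_{\omega'}v_{\omega'}\text{ for some }v\in V(S_j)\}.\tag{4}$$
Since $V$ is monotone, these sets decrease. Each contains $\omega^*$, so they reach a limit $S_\infty$ within $|\Omega|-1$ rounds. The procedure uses only autarkic behavior, the shares $\beta_i$, and the optimal actions under certainty.

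A more demanding procedure also allows for agents who are undecided among the states in $S$. Define
$$\bar V(S)\equiv\bigcap_{\kappa>0}\overline{\operatorname{co}}\{f(q(\cdot;\rho)):\ \text{each }\rho_i\text{ is supported on }\{\mu:\mu(S)\ge1-\kappa\}\}.$$
Let $\bar S_j$ and $\bar S_\infty$ be given by (4) with $\bar V$ in place of $V$. Then $S_\infty\subseteq\bar S_\infty$.

**Theorem 1.** *Given Assumption 1:*

1. **Fragility.** *If there is a misreading, then $\omega^*$ is fragile for every $N$.*
2. **Robustness.** *If $S_\infty=\{\omega^*\}$, then there is $N_0$, depending only on the environment, such that $\omega^*$ is robust for every $N\ge N_0$. If $\bar S_\infty=\{\omega^*\}$, then $\omega^*$ is robust for every $N$.*
3. **Dichotomy.** *Fix all primitives other than $A$. For an open and dense set of the arrays $A$ that satisfy Assumption 1, there is a misreading if and only if $S_\infty\ne\{\omega^*\}$.*

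Thus, generically and for large cohorts, a state is robust if and only if it alone survives elimination. Otherwise it is fragile.

For part 1, place dogmatic types at the bottom of a ladder. The correct herd eventually convinces the types on the next rung of the states in the misreading, and so on upward. Each rung delays the error, but none weakens it.

For part 2, a high order makes society rational for long enough to establish the correct herd. While that herd lasts, each additional order carries out one round of (4). The actual types then stay convinced of the truth, which keeps the herd in place. Large cohorts matter because they make it unlikely that any Bayesian type is undecided, whatever her conjectures. Sometimes this is unnecessary.

**Corollary 1.** *In each of the following cases, $S_\infty=\{\omega^*\}$ implies that $\omega^*$ is robust for every $N$.*

1. *$\mathcal A=\Omega$, and sociable agents have payoff $\mathbb 1\{a=\omega\}$ and no private information.*
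2. *There are two states, and all sociable roles use the same two actions and agree on which is optimal in each state. Autarkic agents may use further actions.*

### 4.3 The Duration of Learning

**Theorem 2.** *Given Assumption 1, fix any $N$.*

1. *There are $b>1$ and $C,c>0$ such that, in every society of order $m$, the following has probability at least $1-Ce^{-cm}$. Every actual type has $\mu_t^\theta(\omega^*)\ge1-Ce^{-ct}$ at all dates $m\le t\le b^m$.*
2. *If there is a misreading, there are $\bar b,C,c>0$ such that the societies in Theorem 1.1 can be chosen so that the following has probability at least $1-Ce^{-cm}$. The mistaken types put probability at least $1-Ce^{-ct}$ on a false state at all dates $t\ge\bar b^{\,m}$.*

With high probability, the mistaken types first learn the truth and hold it for exponentially many periods. They then abandon it, although nothing in the environment has changed.

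### 4.4 Incorrect Consensus

In Theorem 1.1 a faction is wrong. The next result says when the error can take over.

**Theorem 3.** *Given Assumption 1, let $\omega^\circ\ne\omega^*$. Suppose that for every $z\in[0,1]$, $\omega^\circ$ belongs to a set that is self-sustaining at $y_z\equiv(1-z)x^*+z\,x(\omega^\circ)$. Then for every $N$, $m$ and $\delta>0$, there is a society of order $m$ with finitely many types in which, with probability at least $1-\delta$, every actual type becomes certain of $\omega^\circ$.*

The proof converts the population in small groups. Each conversion changes the data, so the hierarchy that supports the false belief is rebuilt as the process unfolds.

### 4.5 Discussion of Results

**Relation to Small Misspecification.** Fragility is consistent with the robustness theorem of Bohren and Hauser. Our mistaken agents have conjectures that are far from $\pi$ in total variation, even though they are correct to order $m$. Theorem 1 shows that these two senses of "almost correct" have different long-run implications.

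**What Remains Open.** We do not classify the nongeneric environments in which false states survive only through ties. Nor do we settle small cohorts when $S_\infty=\{\omega^*\}\ne\bar S_\infty$.

## 5 Applications

### 5.1 Binary Choice

**Proposition 1.** *Let $\Omega=\mathcal A=\{L,R\}$. Suppose every sociable role has $a_i(\omega)=\omega$, and $A$ is positive with $A_R(R)>A_L(R)$. Then both states are robust for every $N$.*

Under any conjecture, the correct action is evidence for the true state, and the correct herd contains at least as much of it as the conjecture predicts.

### 5.2 Sell, Hold or Buy

Let $\Omega=\mathcal A=\{-1,0,1\}$, with a uniform prior. Every agent observes $s\in\{-1,0,1\}$ with probability $(1+\varepsilon\omega s)/3$, where $0<\varepsilon\le1/2$. Every agent has payoff $a\omega-\phi|a|$, with a trading fee $0<\phi<2\varepsilon/3$, and holds when indifferent.

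An autarkic agent has posterior mean $2\varepsilon s/3$ and so chooses $a=s$. Signals have monotone likelihood ratios, so at every belief the action is weakly increasing in the signal. Assumption 1 therefore holds.

**Proposition 2.** *Let $\omega^*=0$. For every $N$:*

1. *If $\beta<\varepsilon/(3+\varepsilon)$, the state is robust.*
2. *If $\beta>\varepsilon/(3+\varepsilon)$, the state is fragile.*
3. *If $\beta\ge2/5$, the hypothesis of Theorem 3 holds with $\omega^\circ=1$.*

The threshold is at most $1/7$, and it vanishes as signals become weak. The misreading is $\{-1,1\}$: belief in pessimists creates optimists, and belief in optimists creates pessimists.

### 5.3 Moderate States and Unlearning

The next result identifies two general sources of misreadings. Under Assumption 1, each makes the true state fragile for every $N$.

**Proposition 3.** *Suppose all sociable roles have the same optimal actions $a(\omega)$, and let $a^*=a(\omega^*)$.*

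1. **Moderate states.** *Let $\Omega\subset\mathbb R$ have extremes $\omega^-<\omega^+$. Let $A_\omega(a)=A(a)(1+\varepsilon\omega s(a))$, where $A>0$ and $\sum_aA(a)s(a)=0$. Suppose $s(a(\omega^-))<\min\{0,s(a^*)\}$ and $s(a(\omega^+))>\max\{0,s(a^*)\}$. Then, whatever the share $\beta>0$, $\{\omega^-,\omega^+\}$ is a misreading for all small $\varepsilon>0$.*
2. **Unlearning.** *Let $A_\omega=\alpha G_\omega$ for fixed positive distributions $G_\omega$. Suppose $\omega^\circ$ uniquely maximizes $G_\omega(a^*)$ and $a(\omega^\circ)\ne a^*$. Then $\{\omega^\circ\}$ is a misreading for all small $\alpha$.*

Part 2 is the mechanism of Gagnon-Bartsch and Rabin (2016): a naive observer attributes a herd to the state in which its action is most common under autarky. Here the ladder is a simple level-$k$ chain with constant conjectures, so no depth of reasoning removes the error.

This can occur with two states, aligned preferences and $N=1$, as in Bohren and Hauser (2018). Take $G_R=(\frac12,\frac13,\frac16)$ and $G_L=(\frac16,\frac12,\frac13)$ on three actions. Let sociable agents prefer the second action in state $R$ and the third in state $L$. Then $R$ is fragile for small $\alpha$.

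## 6 Conclusion

Whether social learning needs common knowledge depends on whether the correct herd can support a false account of itself. If it can, an arbitrarily remote error can produce permanent mistakes after an exponentially long period of apparent success. If elimination leaves only the truth and cohorts are large, finitely many orders deliver correct learning with probability close to one. The standard binary model always falls on the robust side, so it can be a poor guide to problems with more options.

## A Appendix: Proofs

### A.1 Preliminaries

Constants $C,c>0$ may change from line to line. They can depend on the environment and on $N$, but not on the society, on $m$, or on any date.

Let $\underline a=\min_{\omega,a}A_\omega(a)$ and $H=-\log\underline a$. All probabilities in (2) lie in $[\underline a,1]$. On this interval the logarithm takes values in $[-H,0]$ and is $1/\underline a$-Lipschitz. Let $p_t$ be the true distribution of a date-$t$ action given $h_t$.

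A type is *$\kappa$-sure of $\omega$* at date $t$ if $\mu_t^\theta(\omega)\ge1-\kappa$. By (1), taking $\kappa$ small brings her action distribution as close as we like to $\mathbf 1_{a_i(\omega)}$, in every state.

For a Bayesian type, call $Z^\theta_t(\omega)-Z^\theta_t(\omega')$ the *lead* of $\omega$ over $\omega'$ at $t$. By (3),
$$\text{if some state leads }\omega'\text{ by at least }D\ge0\text{ at }t,\text{ then }\mu^\theta_{t+1}(\omega')\le e^{-D}/\min\mu_0.\tag{5}$$
We can write
$$Z_t^\theta(\omega)=\sum_{s\le t}\langle p_s,\log q^\theta_{s,\omega}\rangle+M_t^\theta(\omega),\tag{6}$$
where $M^\theta(\omega)$ is a martingale with increments bounded by $H$. By the Azuma–Hoeffding inequality, for every $\zeta>0$,
$$\Pr(|M_t^\theta(\omega)|>\zeta t)\le2e^{-\zeta^2t/(2H^2)}.\tag{7}$$

**Lemma 1 (Rational Benchmark).**

1. *A type correct to order $m$ has belief $\mu^*_t$ after every history at every date $t\le m$.*
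2. *In any society, a correctly specified type satisfies $E[1-\mu_t^\theta(\omega^*)]\le Ce^{-ct}$.*

*Proof.* Part 1 holds for $m=1$ because Bayesian types start from $\mu_0$. If it holds for $m$, a type correct to order $m+1$ uses the rational likelihoods through date $m$. She therefore has the rational belief through date $m+1$.

For part 2, fix $\omega\neq\omega^*$ and let $\lambda_t=\mu^\theta_t(\omega)/\mu^\theta_t(\omega^*)$. Since $p_t=q^\theta_{t,\omega^*}$,
$$E\big[\sqrt{\lambda_{t+1}}\mid h_t\big]=\sqrt{\lambda_t}\Big(\sum_a\sqrt{q^\theta_{t,\omega}(a)q^\theta_{t,\omega^*}(a)}\Big)^N\le e^{-c}\sqrt{\lambda_t}$$
by Assumption 1. Finally, $\mu^\theta_t(\omega)\le\min\{1,\lambda_t\}\le\sqrt{\lambda_t}$. □

In a society of order $m$, the first $m$ dates have the same law as in the rational society. Hence
$$E[1-\mu_t^*(\omega^*)]\le Ce^{-ct}\quad\text{for }t\le m.\tag{8}$$

**Lemma 2 (Indecision is Rare).** *For each $\kappa\in(0,1)$ there is $C_\kappa$, independent of $N$, such that every Bayesian type in every society satisfies*
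$$\Pr(\theta\text{ is not }\kappa\text{-sure of any state at }t+1\mid h_t)\le C_\kappa/\sqrt N.$$

*Proof.* If the type is not $\kappa$-sure of any state, her two most likely states both have probability at least $\kappa/|\Omega|$. Their log odds are then at most $\log(|\Omega|/\kappa)$ in absolute value.

Fix $\omega\ne\omega'$. Given $h_t$, their log odds at $t+1$ equal a constant plus the sum of $N$ independent copies of $\xi=\log(q^\theta_{t,\omega}(a)/q^\theta_{t,\omega'}(a))$, where $a\sim p_t$. We have $|\xi|\le H$. By Assumption 1 there is $d>0$, depending only on the environment, such that $\xi\ge d$ for some action and $\xi\le-d$ for another. Both actions have probability at least $\underline a$, so $\operatorname{Var}\xi\ge\underline a d^2$.

By the Berry–Esseen theorem, the sum falls in any interval of a given length with probability $O(N^{-1/2})$, uniformly over types and histories. Summing over pairs of states completes the proof. □

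### A.2 Proof of Theorem 1.2 (Robustness)

We treat both statements together.

- In *case A*, $S_\infty=\{\omega^*\}$. Let $W=V$, and call a belief *$j$-regular* if it is $\kappa$-sure of some state in $S_j$.
- In *case B*, $\bar S_\infty=\{\omega^*\}$. Let $W=\bar V$, write $S_j$ for $\bar S_j$, and call $\mu$ *$j$-regular* if $\mu(S_j)\ge1-\kappa$.

Let $J=|\Omega|-1$, so that $S_J=\{\omega^*\}$. Distances in $\mathbb R^\Omega$ use the supremum norm.

**Constants.** By compactness there is $g>0$ such that
$$\max\nolimits_{\omega'}v_{\omega'}-v_\omega\ge g\quad\text{for all }j<J,\ \omega\notin S_{j+1},\ v\in W(S_j).\tag{9}$$
Choose $\eta>0$ such that $1/\eta$ is an integer and $\eta(2+3H+5/\underline a)\le g/4$.

Next choose $\kappa<1/2$ so that, for each $j$, $f(q(\cdot;\rho))$ is within $\eta$ of $W(S_j)$ whenever all beliefs in $\rho$ are $j$-regular. In case A this is possible by (1). In case B it is possible because decreasing compact sets converge to their intersection in the Hausdorff metric. None of these constants depends on $N$. In case A, take $N\ge N_0$, where $C_\kappa/\sqrt{N_0}\le\eta$.

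Suppose a conjecture puts mass $w$ on beliefs that are not $j$-regular. Replacing those beliefs by certainty of $\omega^*$ changes each entry of $q$ by at most $w$. Therefore
$$\operatorname{dist}(f(q),W(S_j))\le\eta+w/\underline a.\tag{10}$$

For an integer $T\ge1$, let $\tau=\inf\{t>T:\|p_t-p\|>\eta\}$.

**Lemma 3 (Elimination).** *For each $j\le J$ there are an integer $k_j\ge1$ and constants $C,c>0$, independent of the society and of $T$, such that every type correct to order $j+1$ satisfies*
$$E\big[\mathbb 1\{\tau>t\}\,\mu^\theta_{t+1}(\Omega\setminus S_j)\big]\le Ce^{-ct}\quad\text{for all }t\ge k_jT.$$

*Proof.* The claim is trivial for $j=0$, with $k_0=1$. Assume it for $j<J$ and set $k_{j+1}=k_j/\eta$. Let $\theta$ be Bayesian with conjectures $\hat\pi_s$ supported on types correct to order $j+1$. Fix $t\ge k_{j+1}T$, so that $\eta t\ge k_jT\ge T\ge1$.

Let $u_s$ be the $\hat\pi_s$-mass of types whose date-$s$ belief gives $S_j$ probability less than $1-\kappa$. If $\eta t<s\le t$, then $s-1\ge k_jT$. The induction hypothesis and Markov's inequality give $E[\mathbb 1\{\tau>t\}u_s]\le Ce^{-cs}$. A second use of Markov's inequality gives
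$$\Pr\Big(\tau>t,\ \sum_{\eta t<s\le t}u_s>1\Big)\le Ce^{-ct}.$$
On $\{\tau>t\}$ and outside this event, $\sum_{s\le t}u_s\le2\eta t$.

In case B, set $u'_s=0$. In case A, let $u'_s$ be the $\hat\pi_s$-mass of types that are not $\kappa$-sure of any state at date $s$. The conjectured types are Bayesian and $\hat\pi_s$ is nonrandom, so Lemma 2 gives $E[u'_s\mid h_{s-1}]\le\eta$ for $s\ge2$. By the Azuma–Hoeffding inequality, $\sum_{s\le t}u_s'\le3\eta t$ outside an event of probability $Ce^{-ct}$.

Since $\kappa<1/2$, the mass of beliefs that are not $j$-regular at date $s$ is at most $u_s+u_s'$. Thus on $\{\tau>t\}$, outside an event of probability $Ce^{-ct}$, the following three bounds hold:

- By (10) and convexity, $t^{-1}\sum_{s\le t}f(q_s^\theta)$ is within $\eta+5\eta/\underline a$ of $W(S_j)$.
- By the definition of $\tau$, $\sum_{s\le t}\|p_s-p\|\le2T+\eta t\le3\eta t$.
- By (7), $|M_t^\theta(\omega)|\le\eta t$ for all $\omega$.

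By (6), $Z_t^\theta/t$ is then within $\eta(2+3H+5/\underline a)\le g/4$ of $W(S_j)$. By (9), each $\omega\notin S_{j+1}$ trails some state by at least $gt/2$. Now apply (5). □

To finish, take a society of order $m\ge\max\{k_J,|\Omega|\}$ and set $T=\lfloor m/k_J\rfloor$. Let
$$D_t=\sum_\theta\pi(\theta)\big(1-\mu_t^\theta(\omega^*)\big).$$
By (1) and Markov's inequality, there is $d>0$ such that $D_t\le d$ implies $\|p_t-p\|\le\eta$. Lemma 1.1 and (8) give
$$\Pr(\tau\le m)\le\sum_{T<t\le m}E[D_t]/d\le Ce^{-cm}.$$
For $t\ge m$, Lemma 3 with $j=J$ gives $E[\mathbb 1\{\tau>t\}D_{t+1}]\le Ce^{-ct}$. Hence $\Pr(\tau=t+1)\le Ce^{-ct}$, and so $\Pr(\tau<\infty)\le Ce^{-cm}$.

The same estimate shows that $E[\mathbb 1\{\tau=\infty\}\sum_tD_t]<\infty$. So $D_t\to0$ almost surely on $\{\tau=\infty\}$, and learning is correct there. Smaller values of $m$ are covered by enlarging $C$. □

### A.3 Proofs of Theorems 1.1 and 2.2 (Fragility)

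**Ladders.** Let $S$ be self-sustaining at $y$. Approximate the convex weights in Definition 3 by rationals. This gives $g>0$, an integer $r$, and for each $\omega\in S$ an $r$-periodic sequence $x^\omega_t\in X(S)$ such that
$$\frac1r\sum_{t=1}^r\big(f^y_\omega(x_t^\omega)-f^y_{\omega'}(x^\omega_t)\big)\ge2g\quad\text{for all }\omega'\ne\omega.$$
Write $x_t^\omega=\sum_i\beta_i\sum_{\omega''\in S}\nu^\omega_{t,i}(\omega'')\mathbf 1_{a_i(\omega'')}$ with $\nu^\omega_{t,i}\in\Delta(S)$.

The *ladder* of height $m$ has a type $\theta(i,\omega,j)$ of role $i$ for each $\omega\in S$ and each *rung* $j=0,\dots,m$. The *$\omega$-reading of rung $j$* is the sequence of conjectures that puts mass $\beta_i\nu^\omega_{t,i}(\omega'')$ on $\theta(i,\omega'',j)$ at date $t$. Type $\theta(i,\omega,0)$ is always certain of $\omega$. Type $\theta(i,\omega,j+1)$ is Bayesian and uses the $\omega$-reading of rung $j$. Types on rung $j$ are thus correct to order $j$.

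Say that rung $j$ is *settled* at a date if each $\theta(i,\omega,j)$ is then $\kappa$-sure of $\omega$. Call $\langle p_s,\log q^\theta_{s,\omega}-\log q^\theta_{s,\omega'}\rangle\in[-H,H]$ the *drift* of $\omega$ against $\omega'$.

By (1), we can choose $\eta,\kappa\in(0,1)$ with the following property. At any date $s$ at which $\|p_s-p^y\|\le\eta$ and rung $j$ is settled, a type using the $\omega$-reading of rung $j$ has drift within $g$ of $f^y_\omega(x_s^\omega)-f^y_{\omega'}(x_s^\omega)$. Splitting into complete periods, over any $n$ consecutive such dates,
$$\text{her total drift of }\omega\text{ against each }\omega'\ne\omega\text{ is at least }gn-U,\tag{11}$$
where $U=r(g+H)$.

Fix an integer $B\ge8(g+H)/g$. In a society with finitely many types, let $E_T$ be the event that $|M_t^\theta(\omega)|\le gt/16$ for all $t\ge T$, all Bayesian types and all states. By (7), $\Pr(E_T)\ge1-C|\Theta|e^{-cT}$.

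**Lemma 4 (Contagion).** *There is $\underline T$, independent of $m$, such that the following holds in any finite society containing the ladder. Suppose $T\ge\underline T$, $E_T$ occurs, and $\|p_s-p^y\|\le\eta$ for all $s\in(T,t]$. Then each rung $j$ is settled at all dates in $(B^jT,t+1]$. Moreover, if $j\ge1$ and $B^jT\le n\le t$, then for type $\theta(i,\omega,j)$ the state $\omega$ leads every other state by at least $gn/2$ at $n$.*

*Proof.* Rung $0$ is always settled. Assume the claim for rung $j$, and let $B^{j+1}T\le n\le t$. Apply (11) to the dates in $(B^jT,n]$, and bound earlier drifts below by $-H$. By (6), the lead for $\theta(i,\omega,j+1)$ is at least
$$-HB^jT+g(n-B^jT)-U-gn/8\ \ge\ gn/2,$$
provided $\underline T\ge8U/g$. By (5), this type is $\kappa$-sure of $\omega$ at $n+1$ if $\underline T$ is large enough. □

Now let $S$ be a misreading, so that $y=x^*$. Some $\omega^\circ\in S$ and some role $i$ have $a_i(\omega^\circ)\ne a_i(\omega^*)$. Otherwise $X(S)=\{x^*\}$, which would force $S=\{\omega^*\}$.

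Take a ladder of height $m\ge1$, and add a correctly specified type for each role. In each role $i$, let $\pi$ give mass $\beta_i\eta/4$ to $\theta(i,\omega^\circ,m)$ and the remaining mass to the correctly specified type. If all actual types are correct to order $j<m$, then the correctly specified ones are correct to order $j+1$. By induction, the society has order $m$.

For small enough $\kappa'$, we have $\|p_t-p\|\le\eta/2+2(\eta/4)=\eta$ whenever the correctly specified types are $\kappa'$-sure of $\omega^*$. By Lemma 1.2, this holds at all $t>T$ with probability at least $1-Ce^{-cT}$. By Lemma 4 and (5), for each $T\ge\underline T$, with probability at least $1-Cme^{-cT}$,
$$\mu_t^{\theta(i,\omega^\circ,m)}(\omega^\circ)\ge1-Ce^{-gt/2}\quad\text{for all }i\text{ and all }t>B^mT.$$

Letting $T\to\infty$ proves Theorem 1.1, with $z=\min_i\beta_i\eta/4$. Taking $T=m$ proves Theorem 2.2 with $\bar b=2B$; values $m<\underline T$ are covered by enlarging $C$. □

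*Remark.* If $\pi$ instead puts all its mass on the types $\theta(i,\omega^\circ,m)$, correct learning still has probability zero. On that event, the hypotheses of Lemma 4 would almost surely hold for some $T$ and all $t$, so beliefs would converge to $\omega^\circ$.

### A.4 Proof of Theorem 1.3 (Dichotomy)

A misreading $S$ lies in every $S_j$, by induction and the monotonicity of $V$. So its existence implies $S_\infty\ne\{\omega^*\}$.

For the converse, note that the arrays satisfying Assumption 1 form an open subset of the arrays with row sums $\alpha$. For $S\ni\omega^*$ and $\omega\ne\omega^*$, define
$$w_{S,\omega}(A)=\max_{v\in V(S)}\min_{\omega'\ne\omega}(v_\omega-v_{\omega'}).$$
This function is continuous in $A$. Suppose it equals zero, with the maximum attained by a finite mixture $\nu$ on $X(S)$. Then $v_{\omega'}=F(A_{\omega'})$ for all $\omega'$, where
$$F(G)=\int\sum_ap(a)\log\big(G(a)+x(a)\big)\,\nu(dx)$$
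is strictly concave.

The coordinate $v_\omega$ is maximal, and $F(A_\omega)=F(A_{\omega'})$ for some $\omega'\ne\omega$. Since $A_\omega\ne A_{\omega'}$, moving $A_\omega$ slightly toward $A_{\omega'}$ strictly raises $v_\omega$. It leaves $p$ and all other coordinates unchanged, so it makes $w_{S,\omega}$ positive.

Hence the finitely many functions $w_{S,\omega}$ are all nonzero on an open and dense set. On this set, each $\omega\in S_\infty\setminus\{\omega^*\}$ has $w_{S_\infty,\omega}>0$, because $S_\infty$ is a fixed point of (4). State $\omega^*$ is the unique largest coordinate of $f(x^*)$. So $S_\infty$ is self-sustaining at $x^*$, and it is a misreading unless it equals $\{\omega^*\}$. □

### A.5 Proof of Theorem 2.1

Let $D=\min_{\omega\ne\omega^*}(f_{\omega^*}(x^*)-f_\omega(x^*))>0$. Choose $\eta\in(0,1/2)$ with $\eta(1+6H)\le D/4$. Choose $\kappa$ so that, whenever all beliefs in $\rho$ are $\kappa$-sure of $\omega^*$, we have $\|q_{\omega^*}-p\|\le\eta$ and
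$$|\log q_\omega(a)-\log(A_\omega(a)+x^*(a))|\le\eta\quad\text{for all }\omega,a.$$
In this proof, *sure* means $\kappa$-sure of $\omega^*$. It suffices to consider large $m$.

Set $n=\lceil m/2\rceil$, $T=\lfloor\eta n\rfloor$ and $t_j=(1+\eta)^jn$. Let $\hat p_t$ be the empirical distribution of all actions through date $t$. Let $F$ be the event that $\mu^*_t$ is sure at all dates in $(T,n]$ and that $\|\hat p_t-t^{-1}\sum_{s\le t}p_s\|\le\eta$ for all $t\ge n$. By (8) and the Azuma–Hoeffding inequality, $\Pr(F)\ge1-Ce^{-cm}$.

On $F$, we prove the following statement by induction on integers $t\in[n,t_{m-n}]$:

> For every $j\ge0$, every type correct to order $n+j$ is sure at all dates in $(T,\min\{t,t_j\}]$.

For $t=n$ this follows from Lemma 1.1. Suppose it holds at $t$, and that $t+1\le t_{m-n}$. The actual types are sure on $(T,t]$, so
$$\|\hat p_t-p\|\le\eta+(2T+\eta t)/t\le4\eta.$$

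Take $\theta$ correct to order $n+j$ with $t+1\le t_j$, so that $j\ge1$. The types she conjectures are sure on $(T,\min\{t,t_{j-1}\}]$. If $t_{j-1}<t$, the number of dates in $(t_{j-1},t]$ is at most $t+1-t_{j-1}\le\eta t_{j-1}\le\eta t$. So they are all sure at all but at most $2\eta t$ of the first $t$ dates. It follows from (3) that, for every $\omega$,
$$|Z_t^\theta(\omega)/t-f_\omega(x^*)|\le\eta+2\eta H+4\eta H\le D/4.$$
By (5), $\mu^\theta_{t+1}(\omega^*)\ge1-Ce^{-Dt/2}$. For large $m$, this makes $\theta$ sure at $t+1$, which completes the induction.

The last bound applies to all actual types at all dates in $(n,t_{m-n}]$. For large $m$ this interval contains $[m,b^m]$, where $b=\sqrt{1+\eta}$. □

### A.6 Proof of Theorem 3

**Uniform ladders.** Each $z\in[0,1]$ has a ladder as in Section A.3, built on a set containing $\omega^\circ$, with some tolerance $\eta(z)$. Finitely many of the open balls of radius $\eta(z)/2$ around $p^{y_z}$ cover the segment $\{p^{y_z}:z\in[0,1]\}$. We can therefore fix common constants $\eta,\kappa,g,U$, and then $B,\underline T$, such that every $z$ has a ladder for which (11) and Lemma 4 hold with $y=y_z$. Take $\kappa$ small enough that an agent who is $\kappa$-sure of $\omega$ has action distribution within $\eta/2$ of $\mathbf 1_{a_i(\omega)}$.

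**The society.** Fix an integer $K\ge8/\eta$, and write $p^{(l)}$ for $p^{y_{l/K}}$. For $l=1,\dots,K$, include a ladder of height $m$ for $z=l/K$. Given a large integer $T$, let $T_l=B^{(m+1)l}T$ for $l=0,\dots,K$, and let $T_{K+1}=\infty$. *Stage* $l$ consists of the dates in $(T_l,T_{l+1}]$.

Divide each role into $K$ groups of equal mass. These are the actual types. Group $k$ conjectures $\pi$ through date $T_k$. In each stage $l\ge k$, it uses the $\omega^\circ$-reading of the top rung of ladder $l$. Its conjectures are supported on actual types and top rungs, so by induction the society has order $m$. Add a correctly specified type of mass zero. Group $k$ shares her belief through date $T_k$.

Let $F$ be the event that $E_T$ occurs and that the correctly specified type is $\kappa$-sure of $\omega^*$ at all dates after $T$. The number of types does not depend on $T$. By Lemma 1.2 and (7), we can choose $T\ge\max\{\underline T,8KU/g\}$ so that $\Pr(F)\ge1-\delta$.

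**Induction.** We claim that on $F$, at every date $t>T$,
$$\|p_t-p^{(l)}\|\le\eta/2+2/K,\quad\text{where }l\text{ is the stage of }t.\tag{12}$$
Suppose (12) holds at all dates in $(T,t]$, for some $t\ge T$. Since $\|p^{(l)}-p^{(l-1)}\|\le2/K$, we have $\|p_s-p^{(l)}\|\le\eta$ at all dates $s\le t$ in stages $l-1$ and $l$. Apply Lemma 4 to ladder $l$ with starting date $T_{l-1}$. Its top rung is settled at all dates $s\le t$ in stage $l$.

Consider a group $k$ with $t\ge B^{m+1}T_k$. Applying (11) in each stage from $k$ onward, the lead of $\omega^\circ$ over every other state at $t$ is at least
$$-HT_k+g(t-T_k)-KU-gt/8\ \ge\ gt/2.\tag{13}$$
So this group is $\kappa$-sure of $\omega^\circ$ at $t+1$.

Let $l$ be the stage of $t+1$. Each group $k<l$ has $t\ge T_l\ge B^{m+1}T_k$, and so is $\kappa$-sure of $\omega^\circ$. Each group $k>l$ has $t+1\le T_k$, and so is $\kappa$-sure of $\omega^*$. At most one group is left, and it has mass at most $1/K$. This proves (12) at $t+1$.

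Hence, on $F$, (13) holds for every group at all large $t$. By (5), all actual types become certain of $\omega^\circ$. □

### A.7 Proofs of Corollary 1 and Propositions 1–3

**Proof of Corollary 1.** In case 1, a belief with $\mu(S)>1-1/|\Omega|$ leads to an action in $S$ that does not depend on the state. Hence $\bar V(S)=V(S)$ for all $S$, and $\bar S_\infty=S_\infty$.

In case 2, label the states $R=\omega^*$ and $L$. With two states, $S_\infty=\{R\}$ means that $\max_{x\in X(\Omega)}(f_L(x)-f_R(x))<0$. Any $\rho$ gives $q_\omega=A_\omega+x_\omega$, with $x_L$ and $x_R$ in the segment $X(\Omega)$. Agents use likelihood ratio thresholds, so $x_R$ lies between $x_L$ and the endpoint $x^*$. The function $f_R$ is concave and is maximized at $x^*$, so $f_R(x_R)\ge f_R(x_L)$. Therefore
$$f_L(q)-f_R(q)\le f_L(x_L)-f_R(x_L).$$
The right side is negative and bounded away from zero, so $\bar S_1=\{R\}$. In both cases Theorem 1.2 applies. □

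**Proof of Proposition 1.** Assumption 1 holds by the monotonicity condition stated after it. By symmetry, let $\omega^*=R$. For $x\in X(\Omega)$, let
$$\ell(a)=\log\frac{A_L(a)+x(a)}{A_R(a)+x(a)}.$$
Then $\ell(R)<0<\ell(L)$. Since $p(R)\ge A_R(R)+x(R)$,
$$f_L(x)-f_R(x)=\langle p,\ell\rangle\le\langle A_R+x,\ell\rangle<0,$$
where the last step is Gibbs' inequality. So $S_1=\{R\}$, and Corollary 1.2 applies. □

**Proof of Proposition 2.** Let $k=\alpha/3$ and $w=k/(k+\beta)$. Then $A_\omega(a)=k(1+\varepsilon\omega a)$, and $p=(k,k+\beta,k)$ on the actions $(-1,0,1)$. Define
$$\gamma=k\log[(1+\varepsilon)(1-\varepsilon w)].$$
The numbers $\gamma$, $\frac1{1+\varepsilon}-w$ and $\beta-\frac{\varepsilon}{3+\varepsilon}$ have the same sign. Fit is concave in $\omega$, so an extreme state that fits strictly better than state $0$ is the unique best fit.

*Part 2.* If $x=\beta\mathbf 1_{-1}$, then $f_1(x)-f_0(x)=\gamma>0$. Symmetrically, state $-1$ is the unique best fit under $\beta\mathbf 1_1$. So $\{-1,1\}$ is a misreading, and Theorem 1.1 applies.

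*Part 1.* Here $\gamma<0$ and $w>1/(1+\varepsilon)\ge2/3$. Any $\rho$ induces a mixture of weakly increasing rules from signals to actions. With $s$ uniform, let $y(a)=\beta\Pr(\text{action}=a)$ and $d(a)=\beta E[s\,\mathbb 1\{\text{action}=a\}]$. Then
$$\frac{q_1(a)}{q_0(a)}=1+\varepsilon r(a),\qquad r(a)=\frac{ka+d(a)}{k+y(a)}.$$

We have $|d(a)|\le y(a)$ and $\sum_ad(a)=0$. Monotonicity gives $v\equiv-d(-1)\ge0$ and $d(1)\ge0$. Hence $d(0)\le v$ and $v=d(0)+d(1)\le\beta-y(-1)$. It follows that
$$r(1)\le1,\qquad r(0)\le\frac vk,\qquad -r(-1)\ge\frac{k+v}{k+\beta-v}\ge w+\frac{vw(1+w)}k.$$
By concavity of the logarithm,
$$f_1(q)-f_0(q)\le\gamma+\varepsilon v\Big(\frac1w-\frac{w(1+w)}{1-\varepsilon w}\Big).$$
Since $1-\varepsilon w<w$, the term in parentheses is less than $1/w-(1+w)$, which is negative for $w>2/3$. So $f_1(q)-f_0(q)\le\gamma<0$ for every $\rho$. The same bound holds for state $-1$ by symmetry. Thus $\bar S_1=\{0\}$, and Theorem 1.2 applies.

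*Part 3.* Here $w\le1/3$. At $y=y_z$, sales have frequency $k$ and purchases have frequency $nk$, where $n=1+z\beta/k\ge1$.

Suppose $n\le2$. Under $x=\beta\mathbf 1_{-1}$, we have $f^y_1-f^y_0\ge\gamma>0$. Under $x=\beta\mathbf 1_1$,
$$f^y_{-1}-f^y_0=k\log[(1+\varepsilon)(1-\varepsilon w)^n]>k\log[(1+\varepsilon)(1-2\varepsilon/3)]\ge0.$$
So $\{-1,1\}$ is self-sustaining at $y_z$.

Suppose $n\ge2$. Under $x=\beta\mathbf 1_0$,
$$f^y_1-f^y_0\ge k\log[(1+\varepsilon)^2(1-\varepsilon)]>0.$$
State $0$ is the unique best fit under $x=y_z\in X(\{0,1\})$. So $\{0,1\}$ is self-sustaining at $y_z$. □

**Proof of Proposition 3.** *Part 1.* Let $a^-=a(\omega^-)$ and $x=(1-z)\beta\mathbf 1_{a^*}+z\beta\mathbf 1_{a^-}$ for $z\in[0,1]$. Expanding in $\varepsilon$,
$$f_\omega(x)-f_{\omega'}(x)=\varepsilon(\omega-\omega')\Phi(z)+O(\varepsilon^2),\qquad\Phi(z)=\sum_a\frac{A(a)+x^*(a)}{A(a)+x(a)}A(a)s(a).$$
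Here $\Phi(0)=0$ and
$$\Phi'(0)=\beta\Big(\frac{A(a^*)}{A(a^*)+\beta}s(a^*)-s(a^-)\Big)>0.$$
We need the value at $z=1$, where $x=x(\omega^-)$. Using $\sum_aA(a)s(a)=0$,
$$\Phi(1)=\beta\Big(s(a^*)-\frac{A(a^-)}{A(a^-)+\beta}s(a^-)\Big).$$
If $s(a^*)=0$, this is positive, so $\omega^+$ is the unique best fit under $x(\omega^-)$ for small $\varepsilon$. The symmetric argument applies to $\omega^-$, and $\{\omega^-,\omega^+\}$ is a misreading.

If $s(a^*)\ne0$, then $\Phi(1)$ or its counterpart for $\omega^+$ can have the wrong sign, and **the set named in part 1 must be enlarged to $\{\omega^-,\omega^*,\omega^+\}$**. This larger set is a misreading in all cases. Indeed, fix a small $z>0$ with $\Phi(z)>0$. Then $x\in X(\{\omega^-,\omega^*\})$, and $\omega^+$ is the unique best fit under $x$ for all small $\varepsilon$. Symmetrically, $\omega^-$ is the unique best fit under some element of $X(\{\omega^*,\omega^+\})$. Finally, $\omega^*$ is the unique best fit under $x^*$. So a misreading exists under the stated hypotheses, and the conclusion that $\omega^*$ is fragile is unaffected.

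*Part 2.* Take $x=x(\omega^\circ)$, which puts no mass on $a^*$. As $\alpha\to0$, we have $p(a^*)\to1$, and all log likelihood ratios between states stay bounded. Therefore
$$f_{\omega^\circ}(x)-f_\omega(x)\to\log\frac{G_{\omega^\circ}(a^*)}{G_\omega(a^*)}>0\quad\text{for every }\omega\ne\omega^\circ.$$
So $\{\omega^\circ\}$ is a misreading for all small $\alpha$. □
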